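# The Cost of Estimating Principal Components in Generalized Functional Linear Models with Single-Index Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plugging estimated principal components into a functional regression inflates the variance of the fit. We ask how much of this cost is unavoidable. We work with fully observed curves, a canonical link with bounded variance function, and an unknown single-index interaction, and study two situations. (a) For a fixed number $p$ of components with simple eigenvalues, we derive the semiparametric information bound for the regression parameters. A nonzero inflation can never be removed completely, but the plug-in variance can exceed the bound by an arbitrarily large factor. A one-step estimator attains the bound, given pilot estimates with suitable rates. (b) For Gaussian curves independent of the other covariates and any $p=o(n)$, we find the exact local minimax risk for the two features that carry the main effect and the interaction. This requires linearly independent features and a tail and a non-clustering condition on the eigenvalues. The optimal estimator shrinks the discarded scores instead of deleting them. Under polynomial eigenvalue decay with $p\to\infty$, unknown eigenfunctions cost an explicit bounded factor, whereas plug-in estimators can lose a diverging factor.

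**Keywords:** Functional data analysis; Interactions; Minimax risk; Principal components; Semiparametric efficiency; Variance inflation

## 1 Introduction

We consider regression of a scalar response on a random curve and a vector of covariates. Li, Wang and Carroll (2010), hereafter LWC, proposed a model in which the response depends on the leading $p$ principal component scores of the curve, and the scores interact with the covariates through an unknown function of a single index. They showed that substituting estimated eigenfunctions adds a term $\mathscr B_1$ to the sandwich variance, even when each curve is effectively known. Li, Hoch and Kosorok (2025) obtain a corresponding term for linear regression in general Hilbert spaces.

These results describe one procedure, in which the eigenfunctions are estimated from the curves alone. However, the model places the coefficient functions in the span of the leading eigenfunctions, so the responses also carry information about that span. Is the extra variance a property of the problem, or only of the procedure?

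We answer in two parts. In Section 3, $p$ is fixed, the leading eigenvalues are simple, and the joint law of the curve and the covariates is unrestricted apart from regularity conditions. The information bound has the sandwich form of LWC, with $\mathscr B_1=\mathscr C\mathscr C^*$ replaced by $\mathscr C(I+\mathscr V)^{-1}\mathscr C^*$ for an explicit nonnegative operator $\mathscr V$.

Section 4 contains our main result. It concerns the coefficient functions themselves, for Gaussian curves independent of the covariates, which is the design of the LWC simulation. Under conditions (C3) and (C4) below, and for any $p=o(n)$, $n$ times the local minimax risk for the span of the two coefficient functions is
$$
2(p-2)+\sum_{k:\ \omega_k<\omega_p}\operatorname{tr}\{V_k(I+V_k)^{-1}\}+o(p).
$$
Here the $\omega_k$ are the eigenvalues and the $V_k$ are explicit $2\times2$ matrices. The first term is the risk with known eigenfunctions, so the sum is the exact cost of not knowing them. Each discarded component costs at most two parameters. A plug-in estimator pays at least $\operatorname{tr}V_k$ for each discarded component separated from $\omega_p$, and this can be arbitrarily large.

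The closest earlier work is on predictor envelopes. For normal linear regression in fixed finite dimension, terms of the form $v/(1+v)$ can be read off from the asymptotic variance in Cook, Helland and Su (2013). Cook and Zhang (2015) and Ma, Wang, Chen and Liu (2024) extend envelopes to generalized linear and semiparametric models with a finite-dimensional predictor. The idea that responses help to locate an eigenspace comes from that literature. In Hilbert spaces, Koltchinskii, Löffler and Nickl (2020) study efficient estimation of eigenvector functionals without a response. Dou, Pollard and Zhou (2012) and Hucker and Wahl (2023) bound the error of principal component regression up to constants.

Our exact constant allows an infinite-dimensional predictor, an unknown interaction and a growing number of components. It holds even for $p\gg n^{1/2}$, where under polynomial decay the $p$th eigenfunction cannot be estimated consistently from the curves (Wahl, 2022, Corollary 3).

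Section 2 gives the model, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model and Data Structure

We observe $n$ independent copies of $(Y,X,Z)$. The curve $X\in\mathcal H=L^2(\mathcal T)$ is fully observed, and $Z$ is a bounded vector with a subvector $Z_1$. As in Section 4.3 of LWC, no mean curve is estimated. The components are those of $R=\mathrm E(X\otimes X)$, with eigenvalues $\omega_1\ge\omega_2\ge\cdots$, eigenfunctions $\psi_k$ and scores $\xi_k=\langle X,\psi_k\rangle$. We take $p$ as given, with $\omega_p>0$, and write $\xi=(\xi_1,\dots,\xi_p)^{\rm T}$.

Given $(X,Z)$, the response has density $\exp\{y\eta-b(\eta)\}$ with respect to a fixed measure, where
$$
\eta=\alpha_1^{\rm T}\xi+S(U)\,\alpha_2^{\rm T}\xi+\beta^{\rm T}Z,\qquad U=\theta^{\rm T}Z_1,\quad|\theta|=1. \tag{1}
$$
The function $S$ is unknown. The function $b$ is known, with $0<b''\le K$ and $|b'''|\le K$ on $\mathbb R$. This covers logistic regression and normal regression with known variance. Put $w=b''(\eta)$ and $\varepsilon=Y-b'(\eta)$.

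Let $a_l=\sum_{j\le p}\alpha_{lj}\psi_j$, regard $A=(a_1,a_2)$ as a map from $\mathbb R^2$ to $\mathcal H$, and let $s=\{1,S(U)\}^{\rm T}$. Then $\eta=s^{\rm T}A^*X+\beta^{\rm T}Z$. We write $\|\cdot\|$ for Hilbert and Hilbert–Schmidt norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\mathbb P_n$ for the average over the sample in use.

## 3 Estimation of the Parameters With a Fixed Number of Components

### 3.1 A Corrected Estimating Equation

In this section we normalize (1) by $|\alpha_2|=1$ and $\alpha_1^{\rm T}\alpha_2=0$. The second constraint replaces $\mathrm ES(U)=0$ and does not affect $(\alpha_2,\beta,\theta)$. The signs of the eigenfunctions are fixed, and $\Theta$ denotes smooth local coordinates for $(\alpha_1,\alpha_2,\beta,\theta)$. Let $\dot\eta=\partial\eta/\partial\Theta$.

The effect of estimating the eigenfunctions on $(a_1,a_2)$ has influence function $\chi=(\chi_1,\chi_2)\in\mathcal H^2$, where
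$$
\chi_l=\sum_{j\le p}\alpha_{lj}\sum_{k\ne j}\frac{\xi_j\xi_k}{\omega_j-\omega_k}\,\psi_k ;
$$
see Hall and Hosseini-Nasab (2006). Let $\Gamma=\operatorname{cov}(\chi)$, $\mathbb X=\{X,S(U)X\}\in\mathcal H^2$ and $G=\Gamma^{1/2}\mathbb X$. For a function $Q$ of $(X,Z)$, define
$$
Q^\perp=Q-\alpha_2^{\rm T}\xi\;\mathrm E(wQ\,\alpha_2^{\rm T}\xi\mid U)/\mathrm E\{w(\alpha_2^{\rm T}\xi)^2\mid U\},
$$
with $0/0=0$. Set
$$
\mathscr B=\mathrm E(w\,\dot\eta^\perp\otimes\dot\eta^\perp),\qquad \mathscr C=\mathrm E(w\,\dot\eta^\perp\otimes G^\perp),\qquad \mathscr D=\mathrm E(w\,G^\perp\otimes G^\perp),
$$
$$
\mathscr V=\mathscr D-\mathscr C^*\mathscr B^{-1}\mathscr C\ \ge0,\qquad \mathscr I=\mathscr B-\mathscr C(I+\mathscr D)^{-1}\mathscr C^*.
$$
In these coordinates, $\mathscr B$ and $\mathscr B_1=\mathscr C\mathscr C^*$ are the matrices of the same names in LWC.

The plug-in estimating equation multiplies the residual by $\mathscr B^{-1}\dot\eta^\perp$, and its sandwich variance is $\mathscr B^{-1}(\mathscr B+\mathscr B_1)\mathscr B^{-1}$. We use instead the multiplier
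$$
\kappa=\mathscr I^{-1}\{\dot\eta^\perp-\mathscr C(I+\mathscr D)^{-1}G^\perp\},
$$
which also involves the discarded scores. Suppose that $o(n)$ subjects supply pilot estimates $\tilde\Theta,\tilde S,\tilde\kappa$. From the other subjects compute the empirical eigenfunctions $\hat\psi_j$, and let $\check\eta$ be (1) evaluated at $(\tilde\Theta,\tilde S,\hat\psi)$. Averaging over these other subjects, define
$$
\hat\Theta=\tilde\Theta+\mathbb P_n\,\tilde\kappa\,\{Y-b'(\check\eta)\}. \tag{2}
$$

### 3.2 Asymptotic Theory

**Assumption (C1)** The model does not depend on $n$, $\mathrm E\|X\|^4<\infty$, $\omega_1>\cdots>\omega_p>\omega_{p+1}$, $S$ is twice continuously differentiable, and $\mathscr B$ is nonsingular.

**Assumption (C2)** We have $\mathrm E|\kappa|^4<\infty$. For some $\lambda_n,\lambda_n'\to0$ with $\lambda_n(\lambda_n+\lambda_n')=o(n^{-1/2})$,
$$
|\tilde\Theta-\Theta|+\sup|\tilde S-S|=O_p(\lambda_n),\qquad \sup|\tilde S'-S'|+\|\tilde\kappa-\kappa\|_{L^2}=O_p(\lambda_n').
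$$
The suprema are over the smallest interval containing the supports of $\theta^{\rm T}Z_1$ and $\tilde\theta^{\rm T}Z_1$.

The usual univariate smoothing rates, $n^{-2/5}$ and $n^{-1/5}$ up to logarithms, meet the rate requirement in (C2).

**THEOREM 1** *(Information bound) Assume (C1), and let $\mathscr B_*=\mathscr C(I+\mathscr V)^{-1}\mathscr C^*$.*

*(a) When $S$ and the law of $(X,Z)$ are unknown, every regular estimator of $\Theta$ has asymptotic variance at least*
$$
\mathscr I^{-1}=\mathscr B^{-1}(\mathscr B+\mathscr B_*)\mathscr B^{-1}.
$$

*(b) If (C2) also holds, then $\sqrt n(\hat\Theta-\Theta)\to{\rm Normal}(0,\mathscr I^{-1})$ in distribution.*

**Remark:** We have $(1+\|\mathscr V\|_{\rm op})^{-1}\mathscr B_1\le\mathscr B_*\le\mathscr B_1$. Hence any contrast whose variance is inflated by plugging in has an inflated variance under every regular estimator. The plug-in variance equals the bound if and only if $\mathscr V\mathscr C^*=0$.

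## 4 Estimation of the Features With a Growing Number of Components

### 4.1 Background

The response depends on the curve only through $\langle X,a_1\rangle$ and $\langle X,a_2\rangle$. We now estimate the plane spanned by $a_1$ and $a_2$, which does not depend on how $S$ is normalized. Everything except $b$, $K$ and the dimension of $Z$ may change with $n$. Fixed $p$ is allowed, and then $o(p)$ means $o(1)$.

**Assumption (C3)**

(C3.1) $X$ is a centered Gaussian process independent of $Z$. The quantities $|Z|$, $|\beta|$, $\sup|S|$ and the Lipschitz constant of $S$ are at most $K$.

(C3.2) The eigenvalues of the $2\times2$ matrices $A^*RA$ and $\mathrm E(ss^{\rm T})$ lie in $[1/K,K]$.

(C3.3) $p/n\to0$ and $\sum_{k>p}\omega_k\le Kp\,\omega_p$.

Condition (C3.2) says that an interaction is present and acts through a different feature from the main effect. In particular $p\ge2$. The eigenvalues of $J=\mathrm E(w\,ss^{\rm T})$ are then bounded away from zero and infinity, because $\eta$ given $Z$ is normal with bounded mean and variance.

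An estimator is a subspace $\mathcal F\subset\mathcal H$ of dimension at most two. Its loss is the weighted variance of the linear predictor that the estimated features leave unexplained:
$$
L(\mathcal F)=\mathrm E\big[\mathrm E(w\mid Z)\operatorname{var}\{\eta\mid Z,\langle X,a\rangle,\ a\in\mathcal F\}\big]=\|(I-\Pi)M\|^2. \tag{3}
$$
Here $M=R^{1/2}AJ^{1/2}$, and $\Pi$ is the orthogonal projection onto $R^{1/2}\mathcal F$. For normal responses with unit variance, (3) is the excess mean squared error of the best predictor based on $Z$ and the estimated features.

Let $m_j=M^*\psi_j\in\mathbb R^2$ be the signal on component $j$. For $0\le x<\omega_p$, define
$$
V(x)=\sum_{j\le p}\frac{x^2}{(\omega_j-x)^2}\,m_jm_j^{\rm T},\qquad V_k=V(\omega_k),\qquad d_k=\operatorname{tr}\{V_k(I+V_k)^{-1}\}. \tag{4}
$$
For $0<\delta<1/2$, let $\mathcal K_\delta=\{k:\omega_k\le(1-\delta)\omega_p\}$, and let $N_\delta$ be the number of $k>p$ outside $\mathcal K_\delta$. Put
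$$
D_\delta=2(p-2)+\sum_{k\in\mathcal K_\delta}d_k,\qquad D=2(p-2)+\sum_{k:\ \omega_k<\omega_p}d_k .
$$
Then $D_\delta\le D\le D_\delta+2N_\delta$, and all three are $O(p)$ by (C3.3).

### 4.2 A Two Stage Shrinkage Estimator

Let $\tau$ equal 1 on $[0,1-\delta]$, equal 0 on $[1-\delta/2,\infty)$, and be linear in between.

**Stage 1 (Pilot estimator)** Use the first $\lfloor\delta n\rfloor$ subjects, with empirical operator $\tilde R$ and $p$th eigenvalue $\tilde\omega_p$. Maximize the likelihood of the responses over $(\beta,\theta,S)$ obeying the bounds in (C3.1), and over all $A$ with $\operatorname{tr}\{A^*(\tilde R+\tilde\omega_pI)A\}\le8K$. Denote the fit by $\tilde\eta=\tilde s^{\rm T}\tilde A^*X+\tilde\beta^{\rm T}Z$.

**Stage 2 (Shrinkage estimator)** Use the remaining $n_1$ subjects. Let $(\hat\omega_k,\hat\psi_k)$ be the eigenpairs of $\hat R=\mathbb P_nX\otimes X$, and let $\hat J=\mathbb P_n\,b''(\tilde\eta)\tilde s\tilde s^{\rm T}$. Form the bivariate working response and its regression coefficients
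$$
\tilde Y=\hat J^{1/2}\tilde A^*X+\hat J^{-1/2}\tilde s\{Y-b'(\tilde\eta)\},\qquad \hat c_k=\hat\omega_k^{-1}\,\mathbb P_n\langle X,\hat\psi_k\rangle\tilde Y .
$$
With $\hat m_j=\hat\omega_j^{1/2}\hat J^{1/2}\tilde A^*\hat\psi_j$, put
$$
\hat V(x)=\sum_{j\ge1}\frac{x^2\,\hat m_j\hat m_j^{\rm T}}{\{\max(\hat\omega_j,\hat\omega_p)-x\}^2},\qquad \hat r(x)=\tau(x/\hat\omega_p)\{I+\hat V(x)\}^{-1},
$$
where $\hat r=0$ wherever the taper vanishes. The estimator $\hat{\mathcal F}_\delta$ is the range of
$$
\hat A=\sum_{k:\ \hat\omega_k>0}\hat\psi_k\,\hat c_k^{\rm T}\{I-\hat r(\hat\omega_k)\}. \tag{5}
$$
If $\hat J$ is singular, take $\hat{\mathcal F}_\delta=\{0\}$.

Thus the leading scores and their near neighbors are kept in full. Later scores are shrunk by $\hat V(I+\hat V)^{-1}$, a matrix that couples the main effect and the interaction.

### 4.3 Asymptotic Results

**THEOREM 2** *(Risk of the shrinkage estimator) Under (C3), for each fixed $\delta$,*
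$$
n\,\mathrm EL(\hat{\mathcal F}_\delta)\le(D_\delta+2N_\delta)/(1-\delta)+o(p),
$$
*uniformly over the models satisfying (C3).*

For lower bounds, fix a sequence of models satisfying (C3), and choose $\nu_n\to0$ with $n\nu_n^2/p\to\infty$. Let $\mathcal P_n$ contain the models with the same eigenvalues, $S$, $\theta$, $\beta$ and law of $Z$, with arbitrary eigenfunctions, and with coefficients $\alpha'$ such that $\sum_{l,j}\omega_j(\alpha'_{lj}-\alpha_{lj})^2\le\nu_n^2$. Write
$$
\mathcal R(\hat{\mathcal F})=\sup_{\mathcal P_n}n\,\mathrm EL(\hat{\mathcal F}).
$$
We call $\hat{\mathcal F}$ a *plug-in estimator* if it lies in the span of the first $p$ empirical eigenfunctions of the $n$ curves. The LWC estimator is of this type.

**THEOREM 3** *(Lower bounds) Under (C3), the following hold for each fixed $\delta$.*

*(a) Every estimator, even one that is given the eigenfunctions, has $\mathcal R\ge2(p-2)-o(p)$.*

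*(b) Every estimator based on the data alone has $\mathcal R\ge D_\delta-o(p)$.*

*(c) Every plug-in estimator has $\mathcal R\ge2(p-2)+\sum_{k\in\mathcal K_\delta}\operatorname{tr}V_k-o(p)$.*

The upper and lower bounds meet when few discarded eigenvalues cluster at $\omega_p$.

**Assumption (C4)** $\lim_{\delta\to0}\limsup_{n\to\infty}N_\delta/p=0$.

**THEOREM 4** *(Exact cost of estimating the eigenfunctions) Under (C3) and (C4),*
$$
\inf_{\hat{\mathcal F}}\mathcal R(\hat{\mathcal F})=D+o(p).
$$
*The estimator (5), run with $2K$ in place of $K$ and with $\delta\to0$ sufficiently slowly, attains this value. If the eigenfunctions are given, the infimum is $2(p-2)+o(p)$.*

**Remarks:**

1. For a fixed model, (C4) says only that $\omega_p>\omega_{p+1}$. When $p\to\infty$ it allows exact ties at $\omega_p$. Theorem 2 gives the rate $p/n$ with no gap condition at all.

2. Deleting the discarded scores loses information although their true coefficients are zero. Errors in the empirical eigenfunctions move part of the signal onto them, and $V_k$ is the ratio of that displaced signal to the regression noise.

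## 5 Examples

### 5.1 A Covariate Correlated With a Discarded Score

Take normal responses with unit variance, Gaussian $X$, $p=1$ and $\eta=S(Z_1)\xi_1+\beta_1Z_1+\beta_2Z_2$, with $Z_1$ scalar and independent of $(X,Z_2)$. Let $Z_2$ be a bounded function of $\xi_2$ and independent noise, with mean zero, variance one and correlation $\varrho$ with $\xi_2$. Put $v=\omega_1\omega_2^2/(\omega_1-\omega_2)^2$ and $\mu=\varrho\,\mathrm ES$.

The only coordinate of $G$ correlated with $Z_2$ is $(v/\omega_2)^{1/2}S\xi_2$. The variance for $\beta_2$ is 1 with known eigenfunctions and $1+\mu^2v$ after plugging in. The bound of Theorem 1 is
$$
1+\frac{\mu^2v}{1+v(\mathrm ES^2-\mu^2)}\ \le\ \frac1{1-\varrho^2}.
$$
If $\mu\neq0$ and $\omega_2\to\omega_1$, the plug-in variance diverges while the bound stays bounded.

### 5.2 Polynomially Decaying Eigenvalues

Assume (C3.1) and (C3.2), and let $\omega_k=k^{-a}$ with $a>1$, $p\to\infty$ and $p/n\to0$. Then (C3.3) and (C4) hold. Write $\sum_j|m_j|^2=2\rho$, with $\rho$ fixed. We have $\operatorname{tr}V_k\le2\rho/\{(k/p)^a-1\}^2$. Concavity of $v/(1+v)$ and a Riemann sum give
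$$
\limsup\frac{D}{2p}\le1+\int_1^\infty\frac{\rho\,dx}{\rho+(x^a-1)^2}. \tag{6}
$$
Equality holds when $m_{p-1}$ and $m_p$ are orthogonal, each with squared length $\rho$. For $a=2$ and $\rho=1$, the factor in (6) is about 1.53.

In that configuration, $p^{-1}\sum_{k\in\mathcal K_\delta}\operatorname{tr}V_k$ has a limit of order $1/\delta$. If the signal is instead spread evenly, with $|m_j|^2=2\rho/p$, the limit is
$$
2\rho\int_{(1-\delta)^{-1/a}}^\infty\int_0^1\{(x/y)^a-1\}^{-2}\,dy\,dx,
$$
which is of order $\log(1/\delta)$. Since $\delta$ is arbitrary, Theorem 3(c) shows in both cases that the maximal risk of every plug-in estimator, divided by the minimax risk, tends to infinity.

## 6 Conclusions

When the variance inflation found by LWC is present, part of it is unavoidable, but the plug-in method can pay far more than that part. Both of our estimators reduce the cost by using scores that the model declares irrelevant.

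The results have limits. Attainment in Theorem 1(b) assumes the pilot rates (C2), which we have not derived for a particular smoother. Theorems 2–4 need no such assumption, but they require Gaussian curves independent of the covariates, and the exact constant requires (C4). We have not treated discretely observed curves, the choice of $p$, or finite sample performance.

## References

Balasubramanian K, Müller HG, Sriperumbudur BK. Functional linear and single-index models: a unified approach via Gaussian Stein identity. 2022. arXiv:2206.03975.

Brillinger DR. A generalized linear model with "Gaussian" regressor variables. In: A Festschrift for Erich L. Lehmann. Wadsworth; 1983.

Cook RD, Helland IS, Su Z. Envelopes and partial least squares regression. Journal of the Royal Statistical Society, Series B 2013;75:851–877.

Cook RD, Zhang X. Foundations for envelope models and methods. Journal of the American Statistical Association 2015;110:599–611.

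Dou WW, Pollard D, Zhou HH. Estimation in functional regression for general exponential families. Annals of Statistics 2012;40:2421–2451.

Gill RD, Levit BY. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1995;1:59–79.

Hall P, Hosseini-Nasab M. On properties of functional principal components analysis. Journal of the Royal Statistical Society, Series B 2006;68:109–126.

Hucker L, Wahl M. A note on the prediction error of principal component regression in high dimensions. 2023. arXiv:2212.04959.

Koltchinskii V, Löffler M, Nickl R. Efficient estimation of linear functionals of principal components. Annals of Statistics 2020;48:464–490.

Koltchinskii V, Lounici K. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli 2017;23:110–133.

Li X, Hoch M, Kosorok MR. Linear regression using principal components from general Hilbert-space-valued covariates. 2025. arXiv:2504.16780.

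Li Y, Wang N, Carroll RJ. Generalized functional linear models with semiparametric single-index interactions. Journal of the American Statistical Association 2010;105:621–633.

Ma L, Wang J, Chen H, Liu L. Semiparametrically efficient method for enveloped central space. Journal of the American Statistical Association 2024;119:2166–2177.

van der Vaart AW. Asymptotic Statistics. Cambridge University Press; 1998.

Wahl M. Lower bounds for invariant statistical models with applications to principal component analysis. 2022. arXiv:2005.06869.

## Appendix: Proofs

### A.1 Proof of Theorem 1

(a) Consider the path $\Theta+tc$, $S+tf$, $(1+th)\,dP_{X,Z}$, where $f$ is smooth and $h$ is bounded with mean zero. The operator $R$ becomes $R+t\,\mathrm E(hX\otimes X)$. Its leading eigenvalues are simple, so their eigenfunctions move smoothly and change $(a_1,a_2)$ at rate $\mathrm E(h\chi)$. Since $|\partial\eta/\partial t|\le C(1+\|X\|)$, the path is differentiable in quadratic mean, with score
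$$
h+\varepsilon\{c^{\rm T}\dot\eta+f(U)\alpha_2^{\rm T}\xi+\langle\mathbb X,\mathrm E(h\chi)\rangle\}.
$$
The two summands are orthogonal. The efficient information in direction $c$ is the infimum of the variance over $f$ and $h$.

Minimizing over $f$ applies the operation $\perp$. The map $h\mapsto\mathrm E(h\chi)$ composed with its adjoint is $\Gamma$. By polar decomposition, it is therefore $\Gamma^{1/2}$ times a partial isometry onto the closure of the range of $\Gamma$. The infimum is thus
$$
\inf_{v\in\mathcal H^2}\big[\|v\|^2+\mathrm E\,w\{c^{\rm T}\dot\eta^\perp+\langle G^\perp,v\rangle\}^2\big]=c^{\rm T}\mathscr Ic .
$$
The Woodbury identity gives the stated inverse. By the convolution theorem, the inverse efficient information bounds the asymptotic variance of regular estimators (van der Vaart, 1998, Theorem 25.20 and Lemma 25.25).

(b) By (C2), Taylor expansion and the root-$n$ expansion of the empirical eigenfunctions, uniformly over subjects,
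$$
\check\eta-\eta=\dot\eta^{\rm T}(\tilde\Theta-\Theta)+(\tilde S-S)(U)\alpha_2^{\rm T}\xi+\langle\mathbb X,\mathbb P_n\chi\rangle+o_p(n^{-1/2})(1+\|X\|).
$$
Expand $b'(\check\eta)$ in (2). The quadratic remainder is $O_p(\lambda_n^2+n^{-1})$. Replacing $\tilde\kappa$ by $\kappa$ costs $O_p\{\lambda_n'(\lambda_n+n^{-1/2})\}$, by Cauchy–Schwarz and $\mathrm E(\varepsilon\mid X,Z)=0$. Moreover $\mathrm E(w\kappa\dot\eta^{\rm T})=I$, and $\mathrm E\{w\kappa f(U)\alpha_2^{\rm T}\xi\}=0$ for bounded $f$. Chebyshev's inequality, conditionally on the pilot sample, now gives
$$
\hat\Theta-\Theta=\mathbb P_n\{\kappa\varepsilon-\mathrm E(w\kappa\otimes\mathbb X)\chi\}+o_p(n^{-1/2}).
$$
The two terms are uncorrelated. The first has variance $\mathscr I^{-1}\{\mathscr I-\mathscr C(I+\mathscr D)^{-2}\mathscr C^*\}\mathscr I^{-1}$. Since $\mathrm E(w\kappa\otimes G)=\mathscr I^{-1}\mathscr C(I+\mathscr D)^{-1}$, the second has variance $\mathscr I^{-1}\mathscr C(I+\mathscr D)^{-2}\mathscr C^*\mathscr I^{-1}$. The sum is $\mathscr I^{-1}$. ∎

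### A.2 Preliminary Results for Section 4

From now on $\delta$ is fixed, and constants may depend on $\delta$, $K$, $b$ and $\dim Z$. The arguments apply along every sequence of models satisfying (C3), so the remainders are uniform. An event is *negligible* if its probability is $o(p/n)$. Since $L\le\|M\|^2\le C$, such events do not affect the results.

Rescale $X$ so that $\omega_p=1$. Put $T=R+I$ and $F=T^{-1/2}(\hat R-R)T^{-1/2}$, a standard normalization (see Hucker and Wahl, 2023). By (C3), $\operatorname{tr}(T^{-1}R)\le(K+1)p$ and $\|T^{1/2}A\|^2\le4K$. All moments of $\varepsilon$ are bounded because $b''\le K$.

Independent, identically distributed, centered Hilbert space variables satisfy $\mathrm E\|\sum_{i\le n}W_i\|^4\le3n^2\mathrm E\|W_1\|^4$. Also $\mathrm E\|T^{-1/2}X\|^8\le Cp^4$. Hence, for any $\mathbb R^2$-valued function $v$ of one observation,
$$
\mathrm E\|T^{-1/2}(\mathbb P_n-\mathrm E)Xv^{\rm T}\|^4\le C(p/n)^2(\mathrm E|v|^8)^{1/2}. \tag{A.1}
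$$
The inequality of Koltchinskii and Lounici (2017, Theorem 9), applied to $T^{-1/2}X$, states that for $t\ge1$, with probability at least $1-e^{-t}$,
$$
\|F\|_{\rm op}\le C[\{(p+t)/n\}^{1/2}+(p+t)/n]. \tag{A.2}
$$
So $\|F\|_{\rm op}\le(p/n)^{1/4}$ outside a negligible event. The min-max principle gives $|\hat\omega_p-1|\le2\|F\|_{\rm op}$.

Let $\mathcal C$ be the space of continuous $g$ on $[0,\infty)$ for which $(1+x)g(x)$ has a finite limit at infinity, with norm $|g|_*=\sup_x(1+x)|g(x)|$. The next lemma is deterministic and uses no eigenvalue gap.

**LEMMA 1** *If $\|F\|_{\rm op}\le1/2$, then $\|T^{1/2}g(\hat R)T^{1/2}\|_{\rm op}\le2|g|_*$. If $\|F\|_{\rm op}\to0$, $g_n$ stays in a compact subset of $\mathcal C$ and $|\hat g_n-g_n|_*\to0$, then*
$$
\|T^{1/2}\{\hat g_n(\hat R)-g_n(R)\}T^{1/2}\|_{\rm op}\to0 .
$$

*Proof.* Let $\hat T=\hat R+I$ and $\Sigma=T^{1/2}\hat T^{-1}T^{1/2}=(I+F)^{-1}$. The first claim follows from $-|g|_*\hat T^{-1}\le g(\hat R)\le|g|_*\hat T^{-1}$.

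By that claim and compactness, it suffices to prove the second for each member of a set with dense span in $\mathcal C$. By the Weierstrass theorem in the variable $1/(1+x)$, the functions $(1+x)^{-l}$, $l\ge1$, form such a set. For these, $T^{1/2}\hat T^{-l}T^{1/2}=\Sigma(T^{-1}\Sigma)^{l-1}$. This differs from $T^{1-l}$ by $o(1)$, because $\Sigma\to I$ and $\|T^{-1}\|_{\rm op}\le1$. ∎

For a $2\times2$ matrix function $h$ and $Q=(q_1,q_2)$, let $h(R)\circ Q$ have $l$th column $\sum_{l'}h_{l'l}(R)q_{l'}$. Lemma 1 applies to each entry of $h$.

If $j\le p$ and $\hat\omega_k<1$, then
$$
-\langle\hat\psi_k,\psi_j\rangle=\frac{\langle\hat\psi_k,(\hat R-R)\psi_j\rangle}{\omega_j-\hat\omega_k}=\sum_{l\ge0}\hat\omega_k^l\,\omega_j^{-l-1}\langle\hat\psi_k,(\hat R-R)\psi_j\rangle .
$$
Consequently, if $h$ vanishes on $[1-\delta/4,\infty)$ and the columns of $Q$ lie in ${\rm span}(\psi_1,\dots,\psi_p)$, we have the exact identity
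$$
-h(\hat R)\circ Q=\sum_{l\ge0}(x^lh)(\hat R)\circ\{(\hat R-R)R^{-l-1}Q\}. \tag{A.3}
$$
Here $|x^lh|_*\le(1-\delta/4)^l|h|_*$. Also, (A.1) gives $\mathrm E\|T^{-1/2}(\hat R-R)R^{-l-1}A\|^4\le C(p/n)^2$ uniformly in $l$.

**LEMMA 2** *There is a nonrandom sequence $\gamma_n\to0$ such that, outside a negligible event, $\|T^{1/2}\tilde A\|^2\le16K$ and $\|\tilde\eta-\eta\|_{L^2}\le\gamma_n$.*

*Proof.* Here $\mathbb P_n$ and $F$ refer to the Stage 1 sample. A maximizer exists by compactness, since $A$ can be restricted to the span of the observed curves. By (A.2), $T/2\le\tilde R+\tilde\omega_pI\le2T$ outside a negligible event. The truth is then feasible. Every feasible predictor $\eta'$ lies in the nonrandom class $\mathcal G$ defined by the bounds in (C3.1) and $\|T^{1/2}A'\|^2\le16K$.

Let $\sigma$ be either $\varepsilon$ or an independent random sign. The functions $s'$ have a $\gamma$-net $\{s^{(l)}\}$ in the supremum norm whose size does not depend on $n$. By Cauchy–Schwarz,
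$$
\sup_{\mathcal G}|\mathbb P_n\sigma\eta'|\le C\max_l\|T^{-1/2}\mathbb P_n\sigma Xs^{(l){\rm T}}\|+K|\mathbb P_n\sigma Z|+C\gamma\{(1+\|F\|_{\rm op})\mathbb P_n\sigma^2\}^{1/2}.
$$
By (A.1), (A.2) and Markov's inequality for fourth moments, this is at most $C\gamma$ outside a negligible event. For random signs, its expectation is at most $C\gamma+o(1)$, and so tends to zero.

Put $\phi(\eta')=\frac12\min_{|t-\eta|\le1}b''(t)\cdot\min\{(\eta'-\eta)^2,1\}$. Convexity gives $\phi(\eta')\le b(\eta')-b(\eta)-b'(\eta)(\eta'-\eta)$. Since $\tilde\eta$ maximizes the likelihood,
$$
\mathbb P_n\phi(\tilde\eta)\le\mathbb P_n\varepsilon(\tilde\eta-\eta)\le C\gamma .
$$
The function $\phi$ is bounded and Lipschitz. Symmetrization and contraction give $\mathrm E\sup_{\mathcal G}|(\mathbb P_n-\mathrm E)\phi|\to0$, and the bounded differences inequality gives exponential concentration of this supremum. Hence the population mean of $\phi(\tilde\eta)$ is at most $C\gamma$ outside a negligible event.

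Finally, $b''$ is positive and continuous and $\mathcal G$ is bounded in $L^4$. Thus $\mathrm E\phi(\eta')\to0$ implies $\|\eta'-\eta\|_{L^2}\to0$, uniformly over $\mathcal G$. Let $\gamma\to0$ slowly. ∎

### A.3 Proof of Theorem 2

Condition on a Stage 1 sample for which the conclusions of Lemma 2 hold.

*Step 1: aligning the pilot.* By independence of $X$ and $Z$, $\mathrm E\|R^{1/2}(\tilde A\tilde s-As)\|^2\le\gamma_n^2$. The matrix $Q=(A^*RA)^{-1}A^*R\tilde A$ is bounded and satisfies $\mathrm E|Q\tilde s-s|^2\to0$. By (C3.2), $Q$ and $\mathrm E(\tilde s\tilde s^{\rm T})$ therefore have bounded inverses. It follows that $\|R^{1/2}(\tilde A-AQ)\|\to0$.

Replacing $(A,s)$ by $(AQ,Q^{-1}s)$ leaves $\eta$, $L$ and the $d_k$ unchanged. We may thus assume
$$
\|R^{1/2}(\tilde A-A)\|\to0,\qquad \mathrm E|\tilde s-s|^2\to0 .
$$
Then $\tilde J=\mathrm E\,b''(\tilde\eta)\tilde s\tilde s^{\rm T}$ and $J_1=\mathrm E(w\,s\tilde s^{\rm T})$ both equal $J+o(1)$.

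We work on the event $\Omega$ that $\|F\|_{\rm op}$ and $\|\hat J-\tilde J\|$ are at most $(p/n)^{1/4}$. Its complement is negligible by (A.2) and Hoeffding's inequality.

*Step 2: linearization.* We use Stein's identity, as in Brillinger (1983) and Balasubramanian, Müller and Sriperumbudur (2022). Let $u=\tilde s\{Y-b'(\tilde\eta)\}$ and $u_0=s\varepsilon$. Applying the identity conditionally on $Z$ gives $\mathrm E(Xu^{\rm T})=R(AJ_1-\tilde A\tilde J)$. With $B=J_1+\hat J-\tilde J$, this yields
$$
(\mathbb P_nX\tilde Y^{\rm T})\hat J^{1/2}=\hat R\tilde A\hat J+\mathbb P_nXu^{\rm T}=\hat RAB+\mathbb P_nXu_0^{\rm T}+\Delta,
$$
where
$$
\Delta=(\mathbb P_n-\mathrm E)X\{u-u_0+(\tilde A\tilde J-AJ_1)^*X\}^{\rm T}+\hat R(\tilde A-A)(\hat J-\tilde J).
$$
The vector in braces tends to zero in $L^2$ and is bounded in $L^{16}$, so it tends to zero in $L^8$. On $\Omega$,
$$
\|T^{-1/2}\hat R(\tilde A-A)\|\le\|R^{1/2}(\tilde A-A)\|+C\|F\|_{\rm op}=o(1).
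$$
Also $\mathrm E\|\hat J-\tilde J\|^2\le C/n$. By (A.1), $\mathrm E\|T^{-1/2}\Delta\|^21_\Omega=o(p/n)$.

Put $A'=AB\hat J^{-1/2}=A\{J^{1/2}+o(1)\}$ and $\hat g(x)=\{I-\hat r(x)\}/x$, with $\hat g(0)=0$. Then (5) becomes
$$
\hat A-A'=-\hat r(\hat R)\circ A'+\hat g(\hat R)\circ\{(\mathbb P_nXu_0^{\rm T}+\Delta)\hat J^{-1/2}\}. \tag{A.4}
$$

*Step 3: replacing the estimated filters.* Let $f_{x,\lambda}(y)=y/\{\max(y,\lambda)-x\}^2$. Then
$$
\hat V(x)=x^2\hat J^{1/2}\tilde A^*f_{x,\hat\omega_p}(\hat R)\tilde A\hat J^{1/2},\qquad V(x)=x^2J^{1/2}A^*f_{x,1}(R)AJ^{1/2}.
$$
The map $(x,\lambda)\mapsto f_{x,\lambda}\in\mathcal C$ is continuous for $0\le x\le1-\delta/4$ and $|\lambda-1|\le\delta/8$. In addition, $0\le f_{x,1}(R)\le CR$ and $\|\tilde A\|\le C$. Lemma 1 and Step 1 give
$$
\sup_{0<x\le1-\delta/4}x^{-2}\|\hat V(x)-V(x)\|=o(1).
$$
Define $r=\tau(I+V)^{-1}$ and $g=(I-r)/x$. It follows that $|\hat r-r|_*+|\hat g-g|_*=o(1)$. The entries of $r$ and $g$ are uniformly bounded and Lipschitz on $[0,1]$ and are fixed functions beyond 1, so they stay in compact subsets of $\mathcal C$.

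Insert (A.3) into (A.4) and apply Lemma 1 to each term. The geometric bound after (A.3) allows the errors to be summed. With $\Upsilon=R^{1/2}(\hat A-A')$ we obtain
$$
\mathrm E\|\Upsilon-\Xi\|^21_\Omega=o(p/n),\qquad \mathrm E\|\Xi\|^4\le C(p/n)^2, \tag{A.5}
$$
where, with $e=J^{-1/2}s\varepsilon$,
$$
\Xi=R^{1/2}\Big[\sum_{l\ge0}(x^lr)(R)\circ\{(\hat R-R)R^{-l-1}AJ^{1/2}\}+g(R)\circ\mathbb P_nXe^{\rm T}\Big].
$$

*Step 4: the risk.* Put $\zeta_k=\xi_k/\omega_k^{1/2}$, $\zeta=(\zeta_1,\dots,\zeta_p)^{\rm T}$ and $r_k=r(\omega_k)$. In the basis $(\psi_k)$, row $k$ of $\Xi$ is $\mathbb P_n\zeta_ke^{\rm T}$ if $r_k=0$, which includes all $k\le p$. For the other $k$ with $\omega_k>0$, it is
$$
\mathbb P_n\zeta_k\Big\{e^{\rm T}(I-r_k)+\sum_{j\le p}\frac{\omega_k}{\omega_j-\omega_k}\zeta_jm_j^{\rm T}r_k\Big\}. \tag{A.6}
$$
Let $P$ project onto the range of $M$. We have $\mathrm E(e\mid X,Z)=0$ and $\mathrm E(ee^{\rm T})=I$, and $(I-P)\zeta$ is independent of $e$. So the first $p$ rows contribute $2(p-2)$ to $n_1\mathrm E\|(I-P)\Xi\|^2$.

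For $k>p$, $\zeta_k$ is independent of $(\zeta,e)$. Row $k$ contributes 2 if $r_k=0$, and otherwise
$$
\operatorname{tr}\{(I-r_k)^2+r_kV_kr_k\}=d_k+\{1-\tau(\omega_k)\}^2\operatorname{tr}(I+V_k)^{-1}.
$$
This equals $d_k$ on $\mathcal K_\delta$ and never exceeds 2. Therefore $n_1\mathrm E\|(I-P)\Xi\|^2\le D_\delta+2N_\delta$.

Finally, $R^{1/2}\hat A=MB'+(I-P)\Upsilon$ with $B'=I+o(1)+O(\|\Upsilon\|)$. For small fixed $\gamma$, on $\Omega\cap\{\|\Upsilon\|\le\gamma\}$,
$$
L(\hat{\mathcal F}_\delta)\le\|R^{1/2}\hat AB'^{-1}-M\|^2\le\{1+C\gamma+o(1)\}\|(I-P)\Upsilon\|^2 .
$$
The complement of this event is negligible by (A.5) and Markov's inequality. Take expectations, use $n_1\ge(1-\delta)n$, and let $\gamma\to0$. ∎

### A.4 Proof of Theorem 3

We integrate by parts as in the van Trees inequality (Gill and Levit, 1995). The use of Haar measure on the eigenfunctions follows Wahl (2022).

*The prior.* Reparametrize $(A,s)$ so that $J=I$ at the center of $\mathcal P_n$. Then $\eta=\zeta^{\rm T}Ms+\beta^{\rm T}Z$, where $M=R^{1/2}A$ is now regarded as a $p\times2$ matrix with central value $M_0$.

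Give the entries of $M-M_0$ independent densities $h^{-1}\cos^2\{\pi t/(2h)\}$ on $[-h,h]$, where $h=c\nu_n/\sqrt p$ and $c$ is small. The trace of the prior information is $O(p^2/\nu_n^2)$. Choose a finite $q\ge p$ with $\omega_q>0$ and $\sum_{k>q}\omega_k=o(1)$. Independently of $M$, rotate $\psi_1,\dots,\psi_q$ by a Haar orthogonal matrix. This prior is supported on $\mathcal P_n$, where $J=I+o(1)$. Expectations below include the prior.

Work in the coordinates of the rotated eigenfunctions, and put $\mathcal E=(I-\Pi)M$. Then $L=\{1+o(1)\}\|\mathcal E\|^2$. Let $\mathcal E_{\le}$ denote the first $p$ rows of $\mathcal E$, and $\mathcal E_>$ the rest. All the claimed bounds are $O(p)$, so we may assume
$$
\mathrm E\|\mathcal E\|^2\le Cp/n. \tag{A.7}
$$
Let $P$ project onto the range of $M$. Since $\Pi$ has rank at most two and $M^{\rm T}\mathcal E=\mathcal E^{\rm T}\mathcal E$,
$$
\|\Pi-P\|^2\le2\operatorname{tr}\{(I-\Pi)P\}\le C\|\mathcal E\|^2,\qquad\|P\mathcal E\|\le C\|\mathcal E\|^2. \tag{A.8}
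$$

*Proof of (a).* For fixed data and eigenfunctions, $\Pi$ does not depend on $M$. Hence
$$
\sum_{j\le p}\sum_{l\le2}\partial\mathcal E_{jl}/\partial M_{jl}=2\sum_{j\le p}(1-\Pi_{jj})\ge2(p-2).
$$
The likelihood score for $M$ is $\mathcal S=n\mathbb P_n\zeta\varepsilon s^{\rm T}$. Integrate by parts in $M$. By (A.7), the prior score contributes $O\{(p/n)^{1/2}p/\nu_n\}=o(p)$, so
$$
2(p-2)\le\mathrm E|\langle\mathcal E_\le,\mathcal S\rangle|+o(p).
$$
We have $\mathrm E\|P\mathcal S\|^4\le Cn^2$ and $\|\mathcal E\|\le C$. By (A.7), (A.8) and Hölder's inequality,
$$
\mathrm E|\langle\mathcal E_\le,P\mathcal S\rangle|\le C(p/n)^{3/4}n^{1/2}=o(p).
$$
Since $(I-P)\zeta$ is independent of $\varepsilon s$ given the parameters, $\mathrm E\|(I-P)\mathcal S\|^2=2n(p-2)\{1+o(1)\}$. The inequality $2xy\le nx^2+y^2/n$ now gives
$$
n\,\mathrm E\|\mathcal E_\le\|^2\ge2(p-2)-o(p). \tag{A.9}
$$
The eigenfunctions were held fixed in this argument, so the estimator may depend on them. This proves (a).

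*Proof of (b).* Fix $k\in\mathcal K_\delta$ with $k\le q$. For a nonrandom $v\in\mathbb R^p$, consider the one-parameter group of rotations
$$
\dot\psi_j=v_j(\omega_j/\omega_k)^{1/2}\psi_k\quad(j\le p),\qquad\dot\psi_k=-\sum_{j\le p}v_j(\omega_j/\omega_k)^{1/2}\psi_j .
$$
For fixed data, $\dot\zeta_j=v_j\zeta_k$ and $\dot\zeta_k=-\sum_jv_j(\omega_j/\omega_k)\zeta_j$. Let $\Lambda={\rm diag}\{\omega_k/(\omega_j-\omega_k)\}_{j\le p}$. The score of one observation is $\zeta_k(v^{\rm T}\Lambda^{-1}\zeta+\varepsilon\,v^{\rm T}Ms)$, with variance
$$
i(v)=|\Lambda^{-1}v|^2+v^{\rm T}MJM^{\rm T}v .
$$

The coordinates $y_j=\omega_j^{1/2}\langle a,\psi_j\rangle$ of a fixed $a\in\hat{\mathcal F}$ move by $\dot y=Hy$, where
$$
(Hy)_j=v_j(\omega_j/\omega_k)y_k\quad(j\le p),\qquad(Hy)_k=-\sum_{j\le p}v_jy_j,
$$
and the other coordinates of $Hy$ vanish. Thus $\Pi$ has constant rank, and $\dot\Pi=(I-\Pi)H\Pi+\Pi H^{\rm T}(I-\Pi)$. If $\Pi$ is replaced by $P$ in this formula, row $k$ of $-\dot\Pi M$ equals $v^{\rm T}M$. By (A.8),
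$$
\dot{\mathcal E}_k=v^{\rm T}M+O(\|H\|_{\rm op}\|\mathcal E\|).
$$
Both $\mathcal E$ and $\dot{\mathcal E}$ are bounded. By invariance of Haar measure, $\mathrm E\dot{\mathcal E}_{kl}$ is minus the expectation of $\mathcal E_{kl}$ times the sample score. Hence
$$
n\,\mathrm E\mathcal E_{kl}^2\ge2\,\mathrm E\dot{\mathcal E}_{kl}-\mathrm E\,i(v).
$$

For $l=1,2$, take $v$ to be the $l$th column of $\Lambda^2M_0(I+V_k)^{-1}$, where $V_k=M_0^{\rm T}\Lambda^2M_0$. Since $\omega_j-\omega_k\ge\delta\omega_j$, we have $\|H\|_{\rm op}\le C\omega_k$. Summed over $l$, the terms $\mathrm E\dot{\mathcal E}_{kl}$ equal $d_k+o(1)\omega_k$. The terms $i(v)$ sum to
$$
\operatorname{tr}\{(V_k+V_k^2)(I+V_k)^{-2}\}+o(1)\omega_k=d_k+o(1)\omega_k .
$$
Both remainders are uniform in $k$, so $n\mathrm E|\mathcal E_k|^2\ge d_k-o(1)\omega_k$. Sum over $k$ using (C3.3), note that the $d_k$ with $k>q$ total $o(1)$, and add (A.9). This proves (b).

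*Proof of (c).* Let $\hat R$ use all $n$ curves, and let $\Omega=\{\|F\|_{\rm op}\le(p/n)^{1/4}\}$. On $\Omega$, for large $n$, $\tau(\hat R)$ annihilates the first $p$ empirical eigenfunctions. Write $\mathcal E=R^{1/2}W$, where $W=A-\check A$ and the columns of $\check A$ lie in $\hat{\mathcal F}$. Then $\tau(\hat R)W=W_0$, where $W_0=\tau(\hat R)A$.

By Lemma 1, $\|T^{1/2}\{\tau(R)W-W_0\}\|=o(1)\|W\|$. Since $\{1-\tau(x)\}^2\le2x$,
$$
\|W\|\le\|W_0\|+o(1)\|W\|+\sqrt2\,\|\mathcal E\|.
$$
It follows that, on $\Omega$,
$$
\|\mathcal E_>\|\ge\|R^{1/2}\tau(R)W\|\ge\|R^{1/2}W_0\|-o(1)(\|W_0\|+\|\mathcal E\|).
$$
Apply (A.3) with $h=\tau I$. This gives $\mathrm E\|W_0\|^21_\Omega=O(p/n)$. As in (A.5), it also shows that $-R^{1/2}W_0$ is approximated by the second term of (A.6), with $r_k$ replaced by $\tau(\omega_k)I$. Therefore
$$
n\,\mathrm E\|R^{1/2}W_0\|^21_\Omega=\sum_{k:\ \tau(\omega_k)>0}\tau(\omega_k)^2\operatorname{tr}V_k+o(p).
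$$
Together with (A.7), this gives $n\mathrm E\|\mathcal E_>\|^2\ge\sum_{k\in\mathcal K_\delta}\operatorname{tr}V_k-o(p)$. Adding (A.9) proves (c). ∎

### A.5 Proof of Theorem 4

For large $n$, all members of $\mathcal P_n$ satisfy (C3) with constant $2K$. Across $\mathcal P_n$, each $V_k$ with $k\in\mathcal K_\delta$ varies by $o(1)\omega_k^2$, so $D_\delta$ varies by $o(p)$. Theorems 2 and 3(b) give, for each $\delta$,
$$
D-2N_\delta-o(p)\le\inf\mathcal R\le\mathcal R(\hat{\mathcal F}_\delta)\le(D+2N_\delta)/(1-\delta)+o(p).
$$
Now let $\delta\to0$ slowly, and use (C4) and $D=O(p)$.

If the eigenfunctions are given, apply Theorem 2 to the projected curves $\sum_{j\le p}\xi_j\psi_j$. For these, $D_\delta=2(p-2)$ and $N_\delta=0$. The estimator lies in ${\rm span}(\psi_1,\dots,\psi_p)$, so the projection does not change its loss. Letting $\delta\to0$ slowly gives the upper bound $2(p-2)+o(p)$, which matches Theorem 3(a). ∎
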